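# Vol-of-Vol Estimation with Overlapping Windows: A Short Proof of the Bias Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toscano and Recchioni expanded the finite-sample bias of the pre-estimated spot-variance based realized variance (PSRV) for overlapping local windows, using closed-form CIR moments and computer algebra. We derive the expansion from one Gaussian identity and one application of Itô's product rule. When the window rate satisfies $b<-1/2$, we recover their statement as printed. When $b\ge-1/2$, the printed statement needs two corrections: we show that both are necessary, and prove the corrected statement under the original hypotheses and with the original remainder. The rule for selecting the window from the spot variance is unchanged.

## 1 Introduction

The integrated volatility of volatility (vol-of-vol) can be estimated by summing the squared increments of an estimated spot variance. This is the PSRV of Barndorff-Nielsen and Veraart (2009). Its finite-sample bias depends strongly on the length of the local windows, and the simulations of Sanfelici et al. (2015) favor windows long enough to overlap. Toscano and Recchioni (2022), hereafter TR, explain this finding through a bias expansion, which is their main theorem and the subject of this paper.

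Fix an integer $N\ge1$, rates $b\in(-1,0)$ and $c\in(0,1)$, and a constant $\kappa>0$. For an interval $[\tau,\tau+h]$ and a parameter $\lambda>0$, put

$$\delta=h/N,\qquad k=\lceil\kappa\delta^b\rceil,\qquad m=\min(N,\lceil\lambda\delta^{c-1}\rceil),\qquad n=\lfloor N/m\rfloor .$$

TR write $\delta_N,k_N,\lambda_N$ for $\delta,k,m$. The windows have length $W_N=k\delta$ and advance in steps of $\Delta_N=m\delta$, so they overlap when $k>m$.

**Definition 1 (Locally averaged realized variance).** Let $p$ be the log-price, $t_j=(\lfloor\tau/\delta\rfloor+j)\delta$ the sampling times, and $r_j=p(t_j)-p(t_{j-1})$ the returns. For $i=0,\dots,n$, set

$$\hat\nu(\tau+i\Delta_N):=\frac1{k\delta}\sum_{j=im-k+1}^{im}r_j^2 .$$

The first window opens at time $\sigma:=t_{-k}$, and $W_N\le\tau-\sigma<W_N+\delta$.

**Definition 2 (PSRV and its error).** With $\nu$ denoting the spot variance, set

$$PSRV:=\sum_{i=1}^n\big[\hat\nu(\tau+i\Delta_N)-\hat\nu(\tau+(i-1)\Delta_N)\big]^2,\qquad B:=PSRV-\langle\nu,\nu\rangle_{[\tau,\tau+h]} .$$

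Suppose that $\nu$ is a CIR process with diffusion parameter $\gamma$ and natural filtration $(\mathcal F^\nu_t)$, that there is no leverage, and that the windows overlap. Theorem 1 of TR concerns the limit $\lambda\to0$, followed by $h\to0$, with $N$ fixed. For $b<-1/2$ and $c<1+b$, it states that

$$\begin{aligned}E[B]&=-\gamma^2E[\nu(\tau)]h+O(h^{-2b})+O(\lambda),\\ E[B\mid\mathcal F^\nu_\tau]&=-\gamma^2\nu(\tau)h+O(h^{-2b})+O(\lambda).\end{aligned}\tag{1}$$

For $b\ge-1/2$ and $c<-b$, it states that

$$\begin{aligned}E[B]&=L_\kappa(E[\nu(\tau)])+O(h^{1-b})+O(\lambda),\\ E[B\mid\mathcal F^\nu_\tau]&=L_\kappa(\nu(\tau))+O(h^{1-b})+O(\lambda),\end{aligned}\tag{2}$$

where

$$L_\kappa(x):=\Big(\frac{4x^2}{\kappa^2\delta^{1+2b}}-\gamma^2x\Big)h .$$

The only proof we know is that of TR. It expands each squared increment into three products of realized variances and splits the mixed product into four pieces. These are evaluated with the CIR moment formulas of Bollerslev and Zhou (2002). The calculation takes several pages, and its outcome is then expanded in *Mathematica*.

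We instead cancel the returns shared by consecutive windows before squaring. Given the variance path, the expected PSRV is then a short quadratic form in that path. It suffices to evaluate this form on the path stopped at the conditioning time, so no explicit CIR moment is needed.

The ingredients are classical. Conditioning on the variance path to compute moments of realized variance is the method of Barndorff-Nielsen and Shephard (2002), and TR use it too. The closest earlier result is Lemma 2.2 of Vetter (2015), which separates an increment of $\hat\nu$ into sampling error and movement of the variance, conditionally on the start of the earlier window. That lemma allows overlap and already exhibits the first term of $L_\kappa$. Its relative error is $O_P(W_N^{1/2})$, whereas the remainder in (2) requires relative error $O(W_N)$. We use neither that lemma nor any lemma of TR.

## 2 Outline of the paper

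Section 3 gives the model and the two lemmas on which the argument rests. Section 4 states the expansion. It yields (1) as printed, and (2) with two corrections: the squared mean of $\nu(\tau)$ becomes its second moment, and the conditional formula acquires an explicit term that depends on the path before $\tau$. The same section shows that both lines of (2) are false without these corrections.

Section 5 extends the expansion to part of the CKLS class, and Section 6 concludes. The proofs are collected in Appendix A, whose first three parts make up the whole proof of the theorem.

## 3 Preliminary results

**Assumption 1 (Data-generating process).** On $[0,T]$,

$$dp(t)=\sqrt{\nu(t)}\,dW(t),\qquad d\nu(t)=\theta(\alpha-\nu(t))\,dt+\gamma\sqrt{\nu(t)}\,dZ(t).$$

Here $W$ and $Z$ are independent Brownian motions, and $\nu(0),\theta,\alpha,\gamma$ are positive constants with $2\alpha\theta>\gamma^2$.

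Since the estimator uses prices before $\tau$, we fix $\tau\in(0,T)$. We take $h\le1$ small enough that $[\sigma,\tau+h]\subset[0,T]$. The letter $C$ denotes a deterministic constant that may depend on $N,\kappa,b,T$ and the model parameters, but on nothing else.

The process $\nu$ is a strictly positive strong solution, and is therefore independent of $W$. Its coefficients have linear growth. By the standard moment estimates (Karatzas and Shreve (1991), Problem 5.3.15), $E[(\nu(t)-\nu(s))^2]\le C|t-s|$, and

$$S:=1+\sup_{t\le T}\nu(t)^2$$

has finite moments of all orders.

In a formula for $E[\,\cdot\mid\mathcal F^\nu_u]$, the symbol $O(x)$ denotes a random variable bounded in absolute value by $Cx\,E[S\mid\mathcal F^\nu_u]$. Its expectation is then $O(x)$ in the ordinary sense. For $u=\tau$, the random factor does not depend on $h$, so the order holds almost surely as well as in $L^1$.

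For a continuous path $f$, let $f_j=\delta^{-1}\int_{t_{j-1}}^{t_j}f(s)\,ds$. With $J_i=\{(i-1)m+1,\dots,im\}$, define

$$Q(f):=\sum_{i=1}^n\Big\{\Big[\sum_{j\in J_i}(f_j-f_{j-k})\Big]^2+2\sum_{j\in J_i}\big(f_j^2+f_{j-k}^2\big)\Big\}.\tag{3}$$

This form involves $f$ only on $[\sigma,\tau+h]$. If $f$ equals a constant $x$ there, then

$$Q(f)=4nm\,x^2.\tag{4}$$

**Lemma 1.** *Under Assumption 1, if $W_N>\Delta_N$, then $E[PSRV\mid\mathcal F^\nu_T]=k^{-2}Q(\nu)$.*

*Proof.* Given in Appendix A.

Write $\nu^u(t):=\nu(t\wedge u)$ for the path stopped at time $u$.

**Lemma 2.** *Under Assumption 1, let $u\in[0,\tau]$ and $\ell=\tau+h-u$. Uniformly in $s,t\in[0,\tau+h]$,*

$$E[\nu(t)\mid\mathcal F^\nu_u]=\nu^u(t)+O(\ell),\qquad E[\nu(s)\nu(t)\mid\mathcal F^\nu_u]=\nu^u(s)\nu^u(t)+O(\ell).$$

*Proof.* Given in Appendix A.

## 4 Analytic results

### 4.1 The bias expansion for $W_N>\Delta_N$

Two quantities record the rounding of $k$ and $n$ to integers:

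$$\bar\kappa:=k\delta^{-b},\qquad \varepsilon:=\frac{N-nm}{k^2}.$$

When $\kappa\delta^b$ and $h/\Delta_N$ are integers, as TR treat them in their calculations, $\bar\kappa=\kappa$ and $\varepsilon=0$.

**Theorem 1.** *Under Assumption 1, suppose that $W_N>\Delta_N$ and that $N$ is fixed. The following expansions hold as $h\to0$, uniformly in $\lambda>0$ and $c\in(0,1)$.*

*(i) If $b<-1/2$, then*

$$E[B]=-\gamma^2E[\nu(\tau)]h+O(h^{-2b}),\qquad E[B\mid\mathcal F^\nu_\tau]=-\gamma^2\nu(\tau)h+O(h^{-2b}).$$

*(ii) If $b\ge-1/2$, then*

$$E[B]=\Big(\frac{4E[\nu(\tau)^2]}{\bar\kappa^2\delta^{1+2b}}-\gamma^2E[\nu(\tau)]\Big)h+O(h^{1-b})+O(\varepsilon),\tag{5}$$

$$E[B\mid\mathcal F^\nu_\sigma]=\Big(\frac{4\nu(\sigma)^2}{\bar\kappa^2\delta^{1+2b}}-\gamma^2\nu(\sigma)\Big)h+O(h^{1-b})+O(\varepsilon),\tag{6}$$

$$E[B\mid\mathcal F^\nu_\tau]=\Big(\frac{4\nu(\tau)^2}{\bar\kappa^2\delta^{1+2b}}-\gamma^2\nu(\tau)\Big)h+R+O(h^{1-b})+O(\varepsilon).\tag{7}$$

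*The term $R:=k^{-2}\big[Q(\nu^\tau)-4nm\,\nu(\tau)^2\big]$ is $\mathcal F^\nu_\tau$-measurable and is $o(h^{-2b})$ almost surely.*

*Proof.* Given in Appendix A.

**Remark 1.** The term $O(\varepsilon)$ is an explicit form of the $O(\lambda)$ in (2). Indeed, $N-nm\le m-1<\lambda\delta^{c-1}$, so

$$0\le\varepsilon\le\kappa^{-2}\delta^{c-1-2b}\lambda .$$

This is $O(\lambda)$ for each $h$, as the order of limits in TR requires, and uniformly in $h$ when $b=-1/2$.

Also, $0\le\bar\kappa-\kappa<\delta^{-b}$, so replacing $\bar\kappa$ by $\kappa$ changes (5)–(7) by $O(h^{-3b})$. For $b=-1/2$, this is absorbed by $O(h^{1-b})$ even if $\kappa\delta^b$ is not an integer.

**Remark 2.** For $b=-1/2$ we have $R=o(h)$. The dominant term of (7) is therefore $(4\nu(\tau)^2/\kappa^2-\gamma^2\nu(\tau))h$. It vanishes at $\kappa^*=2\sqrt{\nu(\tau)}/\gamma$, which is the selection rule of TR.

### 4.2 The necessity of the corrections

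Formula (5) is the first line of (2) with $E[\nu(\tau)^2]$ in place of $(E[\nu(\tau)])^2$. The second line of (2) can be repaired in either of two ways. Formula (6) keeps its form and moves the conditioning time to the opening of the first window. Formula (7) keeps the conditioning time and adds $R$. The next result, which is not needed for Theorem 1, shows that neither line holds unchanged.

**Proposition 1.** *Under Assumption 1, let $b\ge-1/2$. Let $h\to0$ through values for which $\kappa\delta^b$ is an integer, with $0<\lambda\le\delta^{1-c}$. Then*

$$h^{2b}\Big(E[B]-L_\kappa(E[\nu(\tau)])\Big)\longrightarrow 4\kappa^{-2}N^{1+2b}\operatorname{Var}[\nu(\tau)]>0,\tag{8}$$

*and*

$$\frac{k^2\big(E[B\mid\mathcal F^\nu_\tau]-L_\kappa(\nu(\tau))\big)}{4N\gamma\,\nu(\tau)^{3/2}\,W_N^{1/2}}\longrightarrow\mathcal N(0,1)\quad\text{in law}.\tag{9}$$

*Proof.* Given in Appendix A.

The errors in the two lines of (2) thus have exact orders $h^{-2b}$ and, in probability, $h^{(1-3b)/2}$. Both are larger than $h^{1-b}$. For $b=-1/2$ they are $h$ and $h^{5/4}$, against the stated $h^{3/2}$. The term $O(\lambda)$ cannot account for them, because the estimator is the same for all $\lambda\le\delta^{1-c}$.

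**Remark 3.** Both discrepancies can be traced to the proof of Lemma 1 in TR. There, moment formulas for a CIR process started at time $\tau$ are evaluated at $E[\nu(\tau)]$, although they are quadratic in the starting value. They are also applied at times before $\tau$.

**Remark 4.** By (5), the deterministic $\kappa$ that cancels the dominant unconditional bias for $b=-1/2$ is $2\gamma^{-1}(E[\nu(\tau)^2]/E[\nu(\tau)])^{1/2}$. If $\nu(0)=\alpha$, it equals

$$\frac2\gamma\Big(\alpha+\frac{\gamma^2}{2\theta}\big(1-e^{-2\theta\tau}\big)\Big)^{1/2}.$$

For the baseline parameters of TR, $(\alpha,\theta,\gamma)=(0.2,5,0.5)$, this increases with $\tau$ from their value $1.79$ to about $1.90$.

## 5 Generalization to CKLS volatility

Using dimensional analysis, TR conjecture the dominant term of the bias for the models of Chan et al. (1992). Our argument establishes it, with the same corrections, for exponents up to one and in the absence of leverage and price drift.

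**Corollary 1.** *Replace $\gamma\sqrt{\nu(t)}$ in Assumption 1 by $\gamma\nu(t)^\beta$, with $1/2\le\beta\le1$. Then Theorem 1 holds with $\gamma^2\nu(\cdot)$ replaced by $\gamma^2\nu(\cdot)^{2\beta}$ and $\gamma^2E[\nu(\tau)]$ replaced by $\gamma^2E[\nu(\tau)^{2\beta}]$. For $b=-1/2$, the dominant term of $E[B\mid\mathcal F^\nu_\tau]$ vanishes at $\kappa=2\nu(\tau)^{1-\beta}/\gamma$.*

*Proof.* Given in Appendix A.

We make no claim for $\beta>1$, where the linear growth condition fails.

## 6 Conclusions

When a window advances by one step, $m$ squared returns enter it and $m$ leave. Under a constant variance $x$, each contributes $2x^2/k^2$ to the expected PSRV, for a total of $4nmx^2/k^2$. The quantity being estimated is close to $\gamma^2xh$, and the bias-optimal window equates the two. Itô's product rule bounds the cost of holding the variance constant after the conditioning time. This gives the full expansion without closed-form moments or symbolic computation.

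## References

Barndorff-Nielsen, O. E. and Shephard, N. (2002). Econometric analysis of realized volatility and its use in estimating stochastic volatility models. *Journal of the Royal Statistical Society, Series B*, 64(2):253–280.

Barndorff-Nielsen, O. E. and Veraart, A. E. D. (2009). Stochastic volatility of volatility in continuous time. CREATES Research Paper 2009-25.

Bollerslev, T. and Zhou, H. (2002). Estimating stochastic volatility diffusion using conditional moments of integrated volatility. *Journal of Econometrics*, 109(1):33–65.

Chan, K. C., Karolyi, G. A., Longstaff, F. A. and Sanders, A. B. (1992). An empirical comparison of alternative models of the short-term interest rate. *Journal of Finance*, 47(3):1209–1227.

Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd edition. Springer.

Sanfelici, S., Curato, I. V. and Mancino, M. E. (2015). High-frequency volatility of volatility estimation free from spot volatility estimates. *Quantitative Finance*, 15(8):1331–1345.

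Toscano, G. and Recchioni, M. C. (2022). Bias-optimal vol-of-vol estimation: the role of window overlapping. *Decisions in Economics and Finance*, 45:137–185. Statements and numbering are cited from arXiv:2004.04013.

Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. *Bernoulli*, 21(4):2393–2418.

## Appendix A Proofs

### Lemma 1

*Proof.* The returns common to two consecutive windows cancel, leaving

$$\hat\nu(\tau+i\Delta_N)-\hat\nu(\tau+(i-1)\Delta_N)=\frac1{k\delta}\sum_{j\in J_i}\big(r_j^2-r_{j-k}^2\big).$$

Since $k>m$, the $2m$ indices on the right are distinct. Given $\mathcal F^\nu_T$, the returns are independent with $r_j\sim\mathcal N(0,\delta\nu_j)$, because $W$ is independent of $\nu$. Thus $r_j^2/\delta$ has conditional mean $\nu_j$ and conditional variance $2\nu_j^2$. The increment therefore has conditional mean and variance

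$$\frac1k\sum_{j\in J_i}(\nu_j-\nu_{j-k})\qquad\text{and}\qquad\frac2{k^2}\sum_{j\in J_i}\big(\nu_j^2+\nu_{j-k}^2\big).$$

Add the squared mean to the variance and sum over $i$. ∎

### Lemma 2

*Proof.* By Itô's product rule, the process $X(v)=\nu(s\wedge v)\,\nu(t\wedge v)$ satisfies

$$dX(v)=\big[\mathbf 1_{v<s}\,\nu(t\wedge v)+\mathbf 1_{v<t}\,\nu(s\wedge v)\big]\,d\nu(v)+\mathbf 1_{v<s\wedge t}\,\gamma^2\nu(v)\,dv .$$

Its drift and diffusion coefficients are bounded in absolute value by $CS$. Integrate from $u$ to $\tau+h$ and condition on $\mathcal F^\nu_u$. The stochastic integral has conditional mean zero, since $E[S^2]<\infty$, and the drift contributes $O(\ell)$. As $X(\tau+h)=\nu(s)\nu(t)$ and $X(u)=\nu^u(s)\nu^u(t)$, this proves the second formula. The same argument with $X(v)=\nu(t\wedge v)$ proves the first. ∎

### Theorem 1

*Proof.* By (3), $Q(\nu)$ is a linear combination of products $\nu_j\nu_{j'}$ whose coefficients have total absolute value at most $n(4m^2+4m)\le8N^2$. Each product is an average of $\nu(s)\nu(t)$ over times $s,t\le\tau+h$. Moreover, $k^{-2}\le Ch^{-2b}$ and $\langle\nu,\nu\rangle_{[\tau,\tau+h]}=\gamma^2\int_\tau^{\tau+h}\nu(t)\,dt$. Lemmas 1 and 2 therefore give, for every $u\in[0,\tau]$,

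$$E[B\mid\mathcal F^\nu_u]=k^{-2}Q(\nu^u)-\gamma^2\nu(u)h+O\big((h^{-2b}+h)(\tau+h-u)\big).\tag{10}$$

(i) Take $u=\tau$. The first term of (10) is $O(h^{-2b})$, because $0\le Q(\nu^\tau)\le8N^2\sup_{t\le\tau}\nu(t)^2$. The remainder is also $O(h^{-2b})$, because $-2b<2$. This proves the conditional formula, and taking expectations proves the other.

(ii) Now $h\le h^{-2b}$ and $\tau+h-\sigma\le Ch^{1+b}$. Hence the remainder in (10) is $O(h^{1-b})$ for both $u=\sigma$ and $u=\tau$. By the definitions of $\bar\kappa$ and $\varepsilon$,

$$\frac{nm}{k^2}=\frac{h}{\bar\kappa^2\delta^{1+2b}}-\varepsilon .$$

For $u=\sigma$, the stopped path is constant on $[\sigma,\tau+h]$, so (4) and (10) give (6). Taking expectations gives (5), since $E[\nu(\tau)^q]=E[\nu(\sigma)^q]+O(h^{1+b})$ for $q=1,2$ by Lemma 2.

For $u=\tau$, formula (10) is (7), by the definition of $R$. Finally, continuity gives $\sup_{t\in[\sigma,\tau+h]}|\nu^\tau(t)-\nu(\tau)|\to0$. By (4) and the bound on the coefficients of $Q$, it follows that $k^2R\to0$ almost surely. ∎

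### Proposition 1

*Proof.* Here $m=1$, $n=N$, $\bar\kappa=\kappa$ and $\varepsilon=0$, and the windows overlap for small $h$. The limit (8) follows by subtracting $L_\kappa(E[\nu(\tau)])$ from (5). It is positive because variation of constants and the Itô isometry give

$$\operatorname{Var}[\nu(\tau)]=\gamma^2\int_0^\tau e^{-2\theta(\tau-s)}E[\nu(s)]\,ds>0 .$$

By (7), the numerator in (9) is $k^2R+O_P(W_N)$. Put $x=\nu(\tau)$ and $D=\nu(\sigma)-\nu(\tau)$. The mean-square bound on the increments of $\nu$ gives $D=O_P(W_N^{1/2})$ and, for $1\le j\le N$,

$$(\nu^\tau)_j=x+O_P(h^{1/2}),\qquad(\nu^\tau)_{j-k}=x+D+O_P(h^{1/2}).$$

Substituting in (3) and using $h=o(W_N)$, we obtain

$$k^2R=N(4xD+3D^2)+O_P(h^{1/2})=4NxD+o_P(W_N^{1/2}).$$

Next,

$$D=-\gamma\sqrt{\nu(\sigma)}\,\big(Z(\tau)-Z(\sigma)\big)+o_P(W_N^{1/2}).$$

Indeed, the drift contributes $O_P(W_N)$. The integral $\int_\sigma^\tau\big(\sqrt{\nu(s)}-\sqrt{\nu(\sigma)}\big)\,dZ(s)$ has second moment $O(W_N^{3/2})$, by the Itô isometry and the inequality $(\sqrt y-\sqrt z)^2\le|y-z|$. Since $\nu(\sigma)\to x>0$ and $(\tau-\sigma)/W_N\to1$, Slutsky's lemma gives (9). ∎

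### Corollary 1

*Proof.* The coefficients still have linear growth, and $\nu$ is still a strong solution. For $\beta>1/2$ it stays positive by Feller's test, since the scale density

$$x\mapsto\exp\Big(\int_x^1\frac{2\theta(\alpha-y)}{\gamma^2y^{2\beta}}\,dy\Big)$$

is not integrable at zero. Lemma 1 is unchanged. So is Lemma 2, because the quadratic variation of $\nu$ has density $\gamma^2\nu^{2\beta}\le\gamma^2S$.

The only further input to the proof of Theorem 1 is the first formula of Lemma 2 with $\nu^{2\beta}$ in place of $\nu$. By Itô's formula, $\nu^{2\beta}$ has drift and diffusion coefficients

$$2\beta\theta(\alpha-\nu)\nu^{2\beta-1}+\beta(2\beta-1)\gamma^2\nu^{4\beta-2}\qquad\text{and}\qquad2\beta\gamma\,\nu^{3\beta-1}.$$

All powers of $\nu$ here have exponents in $[0,2]$, so both coefficients are bounded in absolute value by $CS$. The argument of Lemma 2 thus applies to $X(v)=\nu(t\wedge v)^{2\beta}$. ∎
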